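\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{The Exact Convergence Exponent of Federated Learning in Poisson Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for federated learning (FL) over cellular uplinks involve the reciprocal of each device's success probability. In the standard model, with Poisson base stations and one transmitting device per Voronoi cell, the law of this probability has been known only through approximations. We determine its lower-tail exponent $\gamma$ exactly. The result covers every path-loss exponent $\alpha>2$, decoding threshold, noise level, load, and fractional power control exponent $\epsilon$, under arbitrary scheduling. We then prove that the smallest mean error per cell that any FL algorithm can reach in $K$ rounds is $K^{-\min\{1,\gamma\}+o(1)}$. At full load, the rate $1/K$ is attainable if $\epsilon>1-2/\alpha$ and unattainable if $\epsilon<1-2/\alpha$. Without power control or noise, $\gamma$ is the root of an explicit integral equation, and at full load it is always below $2/\alpha$. With noise and no power control, the error decays more slowly than every power of $K$, and we find its logarithmic asymptotics. Additional resource blocks, retransmissions, and antennas leave $\gamma$ unchanged, and hearing once from every device in $n$ cells takes $n^{1/\gamma+o(1)}$ resource blocks. The main tool is an exponential moment bound for the number of long Voronoi cells.
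\end{abstract}

\section{Introduction}
\subsection{Motivation}
In federated learning (FL), a server fits a model to data that stay on the devices \cite{mcmahan}. When the server is a cellular base station (BS), it learns about a device only through packets that survive fading, noise, and interference from other cells. Salehi and Hossain \cite{salehi} studied this problem in a Poisson cellular network. They divided each received update by the success probability $U_k$ of its sender, and proved that the error after $K$ rounds is $\mathcal{O}(1/K)$, with a constant that grows linearly in the quantities $1/U_k$.

This guarantee concerns one cell with given success probabilities. In a Poisson network, these probabilities are random, they persist throughout training, and they can be arbitrarily small. An operator therefore needs to know how fast the error decays on average over the cells, and which radio design makes it decay fastest. The answer depends on the lower tail of $U_k$. That tail has been inaccessible because the uplink interferers, one per Voronoi cell, are dependent on each other and on the desired link. In this paper, we find its exponent in the exact model, and with it the best convergence exponent of any FL algorithm.

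\subsection{Related Works}
The analysis in \cite{salehi} builds on that of federated averaging in \cite{li}. Scheduling for FL in a Poisson network was considered in \cite{yang}. Later works treat more general availability patterns and link errors, e.g., \cite{xiang,cwang}, for a given set of links.

Uplink analyses in stochastic geometry replace the interferers by a Poisson point process (PPP) \cite{novlan,elsawy14}, whose intensity may be fitted to simulations \cite{haenggi17}. Under such approximations, \cite{wht,elsawy17} studied the law of the success probability given the geometry, called the meta distribution. The success probability in \cite{salehi} uses the fitted intensity of \cite{wht}. Approximate moment formulas of this kind point to a phase transition in the power control exponent, and the threshold $1-2/\alpha$ can be guessed from them. To our knowledge, neither this threshold nor the tail exponent has been established for the actual Voronoi model.

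Exact results exist when the interferers do form a PPP. Baccelli and B{\l}aszczyszyn \cite{bb} discovered that the mean local delay $\EE[1/U]$ of an ad hoc network can be infinite, because of noise or of interference; see also \cite{haenggi13}. Power control was used as a remedy in \cite{iyer}. Haenggi \cite{haenggi16} found the moments of $U$ in the cellular downlink. Our equation \eqref{eq:root} is the uplink counterpart of the condition under which those moments diverge.

Our proofs borrow two classical ideas. Empty cones control the size of a Voronoi cell, as in \cite{foss}, and a first moment count controls monotone sequences of random points, as in \cite{hammersley}. Standard facts about the PPP are taken from \cite{last}.

\subsection{Contributions and Organization}
Our results are as follows.
\begin{itemize}
\item We determine the exponent $\gamma$ in $\PP(U\le u)=u^{\gamma+o(1)}$ for the uplink success probability $U$, without approximating the interferers (\textbf{Theorem 1}).
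\item We prove that the minimax error per cell is $K^{-\min\{1,\gamma\}+o(1)}$ (\textbf{Theorem 2}). The converse allows unlimited computation, arbitrary packet contents, and full knowledge of the geometry. The matching algorithm needs no success probabilities.
\item We locate the critical power control exponent and the critical load for the rate $1/K$. In the radio model of \cite{salehi}, no algorithm attains this rate on average over the cells, for any parameter values.
\item We show that antennas and the cancellation of finitely many interferers do not change $\gamma$, and that $\gamma$ also governs the slowest device of a large network.
\end{itemize}
Section II gives the model, the algorithm, and the tail of the success probability. Section III gives the convergence rate. Section IV draws the consequences and compares them with earlier work, and Section V concludes. The proofs are in the appendices. Table~\ref{tab} lists the main symbols.

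\begin{table}[!ht]
\centering
\caption{Main Notation}
\label{tab}
\begin{tabular}{|l|p{10cm}|}
\hline
{\bf Notation} & {\bf Description}\\ \hline
$\Phi$, $\lambda$ & BSs other than the typical one, and their intensity\\ \hline
$N$, $M$, $K$ & Devices per cell, resource blocks per round, number of rounds\\ \hline
$\alpha$, $\theta$, $\sigma^2$ & Path-loss exponent, decoding threshold, normalized noise power\\ \hline
$\epsilon$, $a$ & Power control exponent, and $a=\alpha(1-\epsilon)$\\ \hline
$\rho$ & Load, i.e., probability that a cell is active in a resource block\\ \hline
$r_k$, $r_*$ & Link distance of device $k$, and largest possible link distance in its cell\\ \hline
$\gamma$ & Tail exponent of the success probability\\ \hline
$\BB(x,t)$, $\ee$ & Open disk with center $x$ and radius $t$, and the vector $(1,1)/\sqrt2$\\ \hline
\end{tabular}
\end{table}

\section{System Model, Assumptions, and Proposed FL Algorithm}
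\subsection{Network Model}
The BSs form a PPP of intensity $\lambda$ in $\mathbb{R}^2$. By Slivnyak's theorem, the network seen from a typical BS is $\Phi\cup\{o\}$, where $o$ is the origin and $\Phi$ is a PPP of intensity $\lambda$. Expectations for the typical BS are means per cell. Let $C_x$ be the Voronoi cell of BS $x$. Given the BSs, the devices $y_{x,1},\dots,y_{x,N}$ are uniform in $C_x$, independently of each other and across cells. All positions are fixed in time. We write $r_k=|y_{o,k}|$, without sorting by distance, and $r_*=\max_{y\in C_o}|y|$.

The path gain at distance $t$ is $\br{t}^{-\alpha}$, where $\alpha>2$, $\br{t}=\max\{t,d_0\}$, and $d_0\ge0$. Thus both singular and bounded path loss are allowed. A device at distance $R$ from its BS transmits with power $\br{R}^{\alpha\epsilon}$, where $\epsilon\in[0,1]$. Its mean received power is $\br{R}^{-a}$, with $a=\alpha(1-\epsilon)$.

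A round consists of $M$ successive resource blocks. Before each block, every BS names one of its devices. Each cell is then active with probability $\rho\in(0,1]$, independently, and the named device of each active cell transmits. Fading is Rayleigh and independent across links and blocks. A packet is delivered if its signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$, and is discarded otherwise. The downlink is reliable, and devices communicate only with their own BS.

The other BSs may name devices by any rule that depends on the positions and on past transmissions, but not directly on the training data of the typical cell. The radio model of \cite{salehi} is the case $\epsilon=0$, $\rho=1$, $d_0=0$. Its $\ell$ transmission attempts per round amount to replacing $M$ by $\ell M$.

\subsection{Federated Learning}
The typical BS wants to minimize
\begin{equation}
F(w)=\sum_{k=1}^N p_kF_k(w),\qquad F_k(w)=\EE_{\xi\sim\mathcal{D}_k}[\mathcal{L}(w,\xi)],
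\end{equation}
over the closed Euclidean unit ball $\mathcal{W}$. The weights $p_k>0$ are fixed and sum to one, and $F^*$ denotes the minimum. Each device may draw $E\ge1$ samples per round from its own distribution $\mathcal{D}_k$. We also consider the \emph{exact} setting, in which device $k$ knows $F_k$.

An FL algorithm chooses which device to name, what every packet contains, and the output $\hat w_K$ of the BS after $K$ rounds. It may be randomized, know all positions, and put arbitrarily much information in a packet. \textbf{Algorithm~\ref{algo}} combines persistent polling with standard projected gradient steps.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$K$, step sizes $\eta_i$, initial model $w_0=0$}
\For{$i=1,2,\dots$ until $K$ rounds have elapsed}{
\textbf{Step 1 (Broadcast):} At the start of a round, the BS broadcasts $w_{i-1}$. Each device $k$ computes a stochastic gradient $v_k$ of $F_k$ at $w_{i-1}$.\;
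\textbf{Step 2 (Polling):} For $k=1,\dots,N$ in turn, the BS names device $k$ until $v_k$ is delivered. This may take several rounds.\;
\textbf{Step 3 (Update):} The BS projects $w_{i-1}-\eta_i\sum_kp_kv_k$ onto $\mathcal{W}$ to obtain $w_i$, and waits for the next round.\;
}
\caption{FL with Persistent Polling}
\label{algo}
\end{algorithm}

Let $J$ be the number of completed updates. We take $\eta_i=2/(\mu(i+1))$, with $\mu$ as in Section III, and output $\frac{2}{J(J+1)}\sum_{i=1}^J i\,w_{i-1}$, or $w_0$ if $J=0$. In the exact setting, we use exact gradients and $\eta_i=1/L$, and output $w_J$.

\subsection{Interference, SINR, and Success Probability}
Define
\[
s_{x,j}(r)=\theta\,\br{r}^{a}\,\frac{\br{|y_{x,j}-x|}^{\alpha\epsilon}}{\br{|y_{x,j}|}^{\alpha}},\qquad
g(s)=\frac{1+s}{1+(1-\rho)s}.
\]
The function $g$ is increasing, $1\le g(s)\le 1+s$, and $1/g(s)=1-\rho+\rho/(1+s)$. Suppose that a device of the typical cell transmits from distance $r$, and that BS $x$ has named device $j(x)$. Averaging over fading and activity, its success probability is
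\begin{equation}
e^{-\theta\sigma^2\br{r}^a}\prod_{x\in\Phi}\frac{1}{g(s_{x,j(x)}(r))}.
\label{eq:U}
\end{equation}
Let $U^-(r)$ and $U^+(r)$ be the smallest and largest values of \eqref{eq:U} over all choices $j(\cdot)$. Both are nonincreasing in $r$. Whatever the other cells do, every transmission in the typical cell succeeds with conditional probability at least
\[
W=U^-(r_*),
\]
and every transmission of device $1$ succeeds with conditional probability at most $U^+(r_1)$.

If every interferer sat at its own BS, \eqref{eq:U} would be a product over a PPP. The next lemma controls the cells in which an interferer can be far from its BS. Divide the plane by the axes and diagonals into eight closed cones $S_1,\dots,S_8$. For $\kappa\in\{1/4,1/8,\dots\}$, call $x\in\Phi$ \emph{$\kappa$-exposed} if, for some $i$, the sector $(x+S_i)\cap\BB(x,\kappa|x|)$ contains no other point of $\Phi$.

\begin{Lemma}\label{lem:exposed}
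Let $\lambda=1$. If $x$ is not $\kappa$-exposed, then $C_x\subset\BB(x,\kappa|x|)$. Moreover, for every $t_0$ there is a constant $C$, independent of $\kappa$, such that every nonincreasing $\phi:[0,\infty)\to[0,t_0]$ satisfies
\[
\ln\EE\exp\Big\{\sum_{x\ \kappa\text{-exposed}}\phi(|x|)\Big\}\le C\int_{\mathbb{R}^2}\phi(|z|/2)\,e^{-\kappa^2|z|^2/72}\,{\rm d}z .
\]
In particular, the total number $N_\kappa$ of $\kappa$-exposed BSs has finite exponential moments of every order.
\end{Lemma}
\begin{IEEEproof}
See \textbf{Appendix A}.
\end{IEEEproof}

Let $\gamma_0$ be the solution of
\begin{equation}
\Lambda(\gamma_0)=\pi,\qquad\text{where}\quad
\Lambda(b)=\int_{\mathbb{R}^2\setminus\BB(\ee,1)}\left(g(\theta|z|^{-\alpha})^{b}-1\right){\rm d}z .
\label{eq:root}
\end{equation}
The function $\Lambda$ increases continuously from $0$ to $\infty$ on $[0,2/\alpha)$ if $\rho=1$, and on $[0,\infty)$ if $\rho<1$. Hence $\gamma_0$ exists and is unique, and $\gamma_0<2/\alpha$ at full load. With $2/0=\infty$, define an interference exponent and a noise exponent by
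\[
\gamma_{\rm I}=\begin{cases}\gamma_0,&\epsilon=0,\\ 2/a,&\epsilon>0,\ \rho=1,\\ \infty,&\epsilon>0,\ \rho<1,\end{cases}
\qquad
\gamma_{\rm N}=\begin{cases}\infty,&\sigma^2=0\text{ or }a<2,\\ \lambda\pi/(\theta\sigma^2),&\sigma^2>0,\ a=2,\\ 0,&\sigma^2>0,\ a>2,\end{cases}
\]
and put $\gamma=\min\{\gamma_{\rm I},\gamma_{\rm N}\}$.

\begin{Theorem}\label{thm:tail}
Let $U$ be any random variable with $W\le U\le U^+(r_1)$. Then
\[
\lim_{u\downarrow0}\frac{\ln\PP(U\le u)}{\ln u}=\gamma .
\]
The moment $\EE[U^{-b}]$ is finite for $0<b<\gamma$ and infinite for $b>\gamma$. If $\gamma=0$, then
\begin{equation}
\PP(U\le u)=\exp\Big\{-(\lambda\pi+o(1))\Big(\frac{\ln(1/u)}{\theta\sigma^2}\Big)^{2/a}\Big\}.
\label{eq:slow}
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix B}.
\end{IEEEproof}

The theorem applies to the success probability of device $1$ under any scheduling, and also to the smallest success probability in the cell. The exponent does not depend on $N$ or $d_0$.

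Each finite exponent corresponds to a type of bad cell. In all of them, the device is at the center of a large disk without BSs, and its own BS is on the boundary. For $\gamma_{\rm N}$, this alone is enough. For $\gamma_0$, the density of BSs outside a disk of radius $r$ is also raised, by the factor $g(\theta(r/|x|)^\alpha)^{\gamma_0}$. For $2/a$, a dense cluster of BSs lies next to the serving BS.

\section{Convergence Analysis}
Fix constants $0<\mu\le L$ and $G\ge2\mu$.
\begin{Assumption}
Each $F_k$ is $\mu$-strongly convex and $L$-smooth on $\mathcal{W}$.
\end{Assumption}
\begin{Assumption}
For all $k$ and $w\in\mathcal{W}$, the stochastic gradient $\nabla\mathcal{L}(w,\xi)$, $\xi\sim\mathcal{D}_k$, has mean $\nabla F_k(w)$ and second moment at most $G^2$.
\end{Assumption}
For any fixed scheduling rule in the other cells, the minimax error per cell is
\[
\mathcal{E}(K)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \EE\left[F(\hat w_K)-F^*\right].
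\]
The supremum is over losses and distributions satisfying \textbf{Assumptions 1 and 2}, chosen independently of the geometry. The expectation includes the geometry. Let $\mathcal{E}_0(K)$ be the same quantity in the exact setting. All other parameters are fixed as $K\to\infty$.

\begin{Theorem}\label{thm:fl}
We have
\[
\lim_{K\to\infty}\frac{-\ln\mathcal{E}(K)}{\ln K}=\min\{1,\gamma\},\qquad
\lim_{K\to\infty}\frac{-\ln\mathcal{E}_0(K)}{\ln K}=\gamma .
\]
If $\gamma>1$, then $\mathcal{E}(K)=\Theta(1/K)$. If $\gamma=0$, then $\mathcal{E}(K)$ and $\mathcal{E}_0(K)$ both equal
\begin{equation}
\exp\Big\{-(\lambda\pi+o(1))\Big(\frac{\ln K}{\theta\sigma^2}\Big)^{2/a}\Big\}.
\label{eq:slowfl}
\end{equation}
\textbf{Algorithm~\ref{algo}} attains each of these rates.
\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix C}.
\end{IEEEproof}

With exact gradients, almost every cell converges geometrically, yet the mean error over the cells decays at most polynomially whenever $\gamma<\infty$. It is dominated by cells in which some device has not been heard at all. Local steps, reweighting, and variance reduction cannot recover the data of such a device.

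\section{Further Analysis and Comparison}
\subsection{Effects of Power Control and Load}
\begin{Corollary}\label{cor:phase}
Suppose that $\rho=1$ or $\sigma^2>0$, and let $U$ be as in \textbf{Theorem 1}.
\begin{enumerate}
\item If $\epsilon>1-2/\alpha$, then $\EE[1/U]<\infty$ and $\mathcal{E}(K)=\Theta(1/K)$.
\item If $\epsilon<1-2/\alpha$, then $\EE[1/U]=\infty$ and $\mathcal{E}(K)\ge K^{-2/a-o(1)}$, where $2/a<1$.
\end{enumerate}
Suppose instead that $\rho<1$ and $\sigma^2=0$. Then $\mathcal{E}(K)=\Theta(1/K)$ for every $\epsilon>0$. For $\epsilon=0$, this rate holds if
\[
\int_{\mathbb{R}^2\setminus\BB(\ee,1)}\frac{\rho\theta}{|z|^\alpha+(1-\rho)\theta}\,{\rm d}z<\pi,
\]
and fails if the reverse strict inequality holds.
\end{Corollary}
\begin{IEEEproof}
The condition $\epsilon>1-2/\alpha$ means $a<2$, and the integral is $\Lambda(1)$. Compare $\gamma$ with $1$ in \textbf{Theorems 1 and 2}.
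\end{IEEEproof}

\textit{Remark:} With noise, the remedy needs unbounded peak power. Under any data-independent power rule with peak power $1$, the success probability of device $1$ is at most $e^{-\theta\sigma^2r_1^\alpha}$. The lower bound in \eqref{eq:slowfl} uses only this noise factor, so it holds with $a=\alpha$ for all such rules.

\subsection{Effects of Antennas and Network Size}
\textbf{Theorem 2} already shows that the number of resource blocks or retransmissions does not affect the exponent. The same is true of the following stronger receiver.

\begin{Corollary}\label{cor:ant}
Fix $n_{\rm a}\ge1$ and $n_{\rm c}\ge0$. Suppose that the typical BS has $n_{\rm a}$ antennas with independent Rayleigh fading, cancels $n_{\rm c}$ interferers of its choice in each block, and uses the linear combiner that maximizes the SINR. Then the conclusions of \textbf{Theorem 1}, for the success probability of device $1$, and of \textbf{Theorem 2} remain unchanged.
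\end{Corollary}

The tail also determines how long it takes to collect one update from everyone. Let $T_n$ be the number of resource blocks until every device whose BS lies in a given square of area $n/\lambda$ has delivered a packet. The load remains $\rho$ throughout.

\begin{Corollary}\label{cor:many}
Under any scheduling, $\PP(T_n\ge n^{\zeta})\to1$ for every $0<\zeta<1/\gamma$. If every BS names its devices cyclically, then $\PP(T_n\le n^{\zeta})\to1$ for every $\zeta>1/\gamma$.
\end{Corollary}
\begin{IEEEproof}[Proof of Corollaries 2 and 3]
See \textbf{Appendix D}.
\end{IEEEproof}

At full load without power control, $T_n$ thus grows faster than $n^{\alpha/2}$, although the cells work in parallel.

\subsection{Comparison with the Existing Works}
The bound in \cite[Theorem 1]{salehi} contains a term proportional to $B/K$, where $B\ge\sum_kp_k/(MU_k)-1$ under both sampling schemes of that paper. Our results do not contradict this bound for a given cell. However, $\gamma<2/\alpha$ in its radio model. With the actual success probabilities, $\EE[B]$ is therefore infinite for every $\theta>0$, every number of attempts, and every scheduling policy. By \textbf{Theorem 2}, changing the algorithm cannot restore the rate $1/K$ for the mean error.

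Averaging over the interferers hides this effect. For one attempt and no noise, \cite[Lemma 1]{salehi} gives $-\ln U_k\sim\lambda\pi r_k^2\theta^{\delta}\pi\delta/\sin(\pi\delta)$ as $r_k\to\infty$, where $\delta=2/\alpha$. It thus predicts the tail exponent $\theta^{-\delta}\sin(\pi\delta)/(\pi\delta)$. For the values $\alpha=4$ and $\theta=-15$~dB used there, the prediction is about $3.6$, while \eqref{eq:root} gives $\gamma_0\approx0.46$. The approximation redraws the interferers in every round. In the actual network, rescheduling only moves each interferer within a cell that does not change. With the values $\lambda=10^{-3}$ and $\sigma^2=10^{-4}$ of \cite{salehi}, \eqref{eq:slowfl} becomes $\exp\{-(c+o(1))\sqrt{\ln K}\}$ with $c\approx1.77$.

\section{Conclusion}
We have determined the tail exponent of the uplink success probability in the Poisson--Voronoi model, and shown that it fixes the best convergence exponent of FL on average over the cells. At full load, the boundary of the $1/K$ regime is the power control exponent $1-2/\alpha$.

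The results are asymptotic, and we report no simulations. When $\gamma=1$, we obtain $K^{-1+o(1)}$ but do not decide whether the $o(1)$ can be removed. The converse concerns fixed-rate, single-hop packets, as in \cite{salehi}. It does not cover rate adaptation, soft combining of failed packets, or relaying.

\section*{Appendix A: Proof of Lemma 1}
Suppose that $y\in C_x$ and $R=|y-x|\ge\kappa|x|$. Choose $i$ with $y-x\in S_i$. For $v\in S_i$ with $0<|v|<\kappa|x|$,
\[
|x+v-y|^2\le R^2+|v|^2-\sqrt2\,|v|R<R^2 .
\]
No BS is closer to $y$ than $x$, so $x$ is $\kappa$-exposed. This proves the first claim.

For each $m\in\mathbb{Z}$, tile $\{2^m\le\|z\|_\infty<2^{m+1}\}$ by squares of side $\kappa2^{m-1}$. A tile $Q$ of side $h$ satisfies
\[
2h\le\kappa|z|\le6h\qquad\text{for all }z\in Q .
\]
Let $n=n_{Q,i}$ count the points of $\Phi\cap Q$ that are exposed through the cone $S_i$. We bound its tail in two ways.

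First, the relevant sector has area at least $\pi h^2/2$. By the Mecke formula,
\[
\PP(n\ge1)\le\EE[n]\le h^2e^{-\pi h^2/2}.
\]
Second, the diameter of $Q$ is less than $\kappa|x|$ for all $x\in Q$. Hence no difference of two counted points lies in $S_i$. By symmetry, take $S_i=\{0\le v_2\le v_1\}$. The area-preserving map $v\mapsto(v_1-v_2,v_2)$ sends $S_i$ to the positive quadrant and $Q$ into an axis-parallel rectangle of area $2h^2$. The counted points become pairwise incomparable in the coordinatewise order. The probability that $k$ independent uniform points in a rectangle have this property is $1/k!$. Counting subsets of size $k$ gives
\[
\PP(n\ge k)\le\frac{(2h^2)^k}{(k!)^2}.
\]
The geometric mean of the two bounds gives $\PP(n\ge k)\le he^{-\pi h^2/4}(\sqrt2h)^k/k!$ for $k\ge1$. Therefore, for $t\ge0$ in any bounded interval,
\begin{equation}
\EE[e^{tn}]-1\le t\sum_{k\ge1}e^{tk}\PP(n\ge k)\le t\,he^{-\pi h^2/4}\big(e^{\sqrt2he^t}-1\big)\le C\,t\,h^2e^{-h^2/2},
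\label{eq:tile}
\end{equation}
with $C$ independent of $h$.

The variable $n_{Q,i}$ depends only on $\Phi$ in $Q^+=\bigcup_{x\in Q}\BB(x,\kappa|x|)$. If $Q^+$ meets the corresponding set of a tile $Q'$, then some $x\in Q$ and $x'\in Q'$ satisfy $3/5\le|x'|/|x|\le5/3$, because $\kappa\le1/4$. Then $Q'$ has side between $h/5$ and $5h$ and is within distance $36h$ of $Q$. The number of such tiles is bounded by an absolute constant. We can thus color the pairs $(Q,i)$ with an absolute number $\chi$ of colors so that the sets $Q^+$ within a color are disjoint. The variables of one color are then independent.

Put $\phi_Q=\sup_{x\in Q}\phi(|x|)$, and let $h_Q$ be the side of $Q$. H\"older's inequality over the colors and \eqref{eq:tile} give
\[
\ln\EE\exp\Big\{\sum_{Q,i}\phi_Qn_{Q,i}\Big\}\le\frac1\chi\sum_{Q,i}\ln\EE\big[e^{\chi\phi_Qn_{Q,i}}\big]\le C\sum_Q\phi_Qh_Q^2e^{-h_Q^2/2}.
\]
For every $z\in Q$, we have $\phi_Q\le\phi(|z|/2)$ and $h_Q^2\ge\kappa^2|z|^2/36$. So the last sum is at most the stated integral. Taking $\phi$ constant proves the claim about $N_\kappa$.

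\section*{Appendix B: Proof of Theorem 1}
Multiplying all distances by $\sqrt\lambda$ replaces $(\lambda,d_0,\sigma^2)$ by $(1,d_0\sqrt\lambda,\sigma^2\lambda^{-a/2})$. We may therefore take $\lambda=1$. Throughout, $\eta\in\{1/4,1/8,\dots\}$ and
\[
f(t)=\ln g(\theta t^{-\alpha}),\qquad H(r)=\sum_{x\in\Phi}\max_j\ln g(s_{x,j}(r)).
\]
Thus $f$ is decreasing, $H$ is nondecreasing, and $U^-(r)=\exp\{-\theta\sigma^2\br{r}^a-H(r)\}$.

We use two geometric facts. First, a point $y\in C_x$ is at least as close to $x$ as to $o$, so
\begin{equation}
|y-x|\le|y|\qquad\text{and}\qquad|y|\ge|x|/2 .
\label{eq:half}
\end{equation}
Second, if $r_*>r-1$, then $C_o$ contains a point $y$ with $|y|=r-1$, and $\BB(y,r-1)$ contains no BS. Fix a finite $\eta/2$-net $\{\ee_i\}$ of the unit circle. For $r\ge4/\eta$, this disk contains one of the disks $\BB(r\ee_i,(1-\eta)r)$. Hence
\begin{equation}
\{r_*>r-1\}\subset\bigcup_i\big\{\Phi\cap\BB(r\ee_i,(1-\eta)r)=\emptyset\big\}.
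\label{eq:cover}
\end{equation}
Since $\eta$ is arbitrary, it follows that
\begin{equation}
\PP(r_*>r)\le e^{-(\pi-o(1))r^2}.
\label{eq:radius}
\end{equation}

The theorem follows from the next two lemmas.

\begin{Lemma}\label{lem:upper}
Let $0<b<\gamma_{\rm I}$. Then $\EE[e^{bH(r)}]<\infty$ for every $r$, and
\[
\limsup_{r\to\infty}\frac1{r^2}\ln\EE\big[\one(r_*>r-1)\,e^{bH(r)}\big]\le
\begin{cases}\Lambda(b)-\pi,&\epsilon=0,\\-\pi,&\epsilon>0.\end{cases}
\]
\end{Lemma}
\begin{IEEEproof}
By monotonicity, it suffices to consider $r\ge\max\{1,d_0\}$. For fixed $\eta$, we first find a deterministic $f_\eta\ge0$ and a random $H'\ge0$ with
\begin{equation}
H(r)\le\sum_{x\in\Phi}f_\eta(|x|/r)+H',
\label{eq:split}
\end{equation}
such that $\ln\EE[e^{tH'}]$ is finite and is $o(r^2)$ for every $t>0$.

\textbf{Case $\epsilon=0$.} Set $f_\eta(t)=f(t/2)$ for $t\le\eta$, and $f_\eta(t)=f((1-\eta)t)$ for $t>\eta$. By \eqref{eq:half}, every $x$ contributes at most $f(|x|/(2r))$ to $H(r)$. By \textbf{Lemma 1}, a BS that is not $\eta$-exposed contributes at most $f((1-\eta)|x|/r)$. So \eqref{eq:split} holds with $H'=f(\eta/2)N_\eta$. Its exponential moments are finite and do not depend on $r$.

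\textbf{Case $\epsilon>0$.} Write $y=y_{x,j}$ and $R=|y-x|$. Since $\alpha=a+\alpha\epsilon$, \eqref{eq:half} gives
\[
s_{x,j}(r)\le\theta\Big(\frac{2r}{|x|}\Big)^a\Big(\frac{\br{R}}{\br{|y|}}\Big)^{\alpha\epsilon},\qquad
\frac{\br{R}}{\br{|y|}}\le\min\Big\{1,\frac{2\max\{R,d_0\}}{|x|}\Big\}.
\]
The BSs with $|x|\le\eta r$ are covered by $f_\eta(t)=\one(t\le\eta)\ln g(\theta(2/t)^a)$. For the others, we use $\ln g(s)\le s$ and
\[
\min\{1,2R/|x|\}^{\alpha\epsilon}\le\sum_{\kappa\in\{1/4,1/8,\dots\}}(4\kappa)^{\alpha\epsilon}\,\one(x\text{ is }\kappa\text{-exposed}).
\]
To check this for $R>0$, keep the term with the largest $\kappa$ such that $R\ge\kappa|x|$. Put $v(t)=\theta(2r/\max\{t,\eta r\})^a$. It is nonincreasing and at most $\theta(2/\eta)^a$. Then \eqref{eq:split} holds with $H'=H_1+H_2$, where
\[
H_1=\sum_\kappa(4\kappa)^{\alpha\epsilon}\sum_{x\ \kappa\text{-exposed}}v(|x|),\qquad
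H_2=\sum_{x\in\Phi,\,|x|>\eta r}v(|x|)\Big(\frac{2d_0}{|x|}\Big)^{\alpha\epsilon}.
\]
The weights $(4\kappa)^{\alpha\epsilon}$ are summable. Apply H\"older's inequality with these weights normalized to sum to one, and then \textbf{Lemma 1}. With constants independent of $r$,
\begin{align*}
\ln\EE[e^{tH_1}]&\le C\int v(|z|/2)\sum_\kappa\kappa^{\alpha\epsilon}e^{-\kappa^2|z|^2/72}\,{\rm d}z\\
&\le C'\int\min\{1,(r/|z|)^a\}\min\{1,|z|^{-\alpha\epsilon}\}\,{\rm d}z\\
&=C'r^2\int\min\{1,|z|^{-a}\}\min\{1,(r|z|)^{-\alpha\epsilon}\}\,{\rm d}z .
\end{align*}
The last integrand is at most $\min\{1,|z|^{-\alpha}\}$ and tends to zero for $z\ne0$. So the bound is finite and is $o(r^2)$. The summands of $H_2$ are bounded uniformly in $r$. The exponential formula for the PPP therefore bounds $\ln\EE[e^{tH_2}]$ by a constant times the same integral. The Cauchy--Schwarz inequality gives the required property of $H'$.

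\textbf{Both cases.} Choose $q>1$ with $qb<\gamma_{\rm I}$. H\"older's inequality, \eqref{eq:split}, and the exponential formula give
\begin{multline*}
\ln\EE\big[\one\big(\Phi\cap\BB(r\ee,(1-\eta)r)=\emptyset\big)e^{bH(r)}\big]\\
\le\frac{r^2}{q}\Big(-\pi(1-\eta)^2+\int_{\mathbb{R}^2\setminus\BB(\ee,1-\eta)}\big(e^{qbf_\eta(|z|)}-1\big){\rm d}z\Big)+o(r^2).
\end{multline*}
The integrand is dominated by $e^{qbf(|z|/2)}-1$ if $\epsilon=0$, and by $\one(|z|\le1)g(\theta(2/|z|)^a)^{qb}$ if $\epsilon>0$. These are integrable over the plane because $qb<\gamma_{\rm I}$. The same calculation without the empty disk thus proves $\EE[e^{bH(r)}]<\infty$. As $\eta\to0$, the integral tends to $\Lambda(qb)$ if $\epsilon=0$, and to $0$ if $\epsilon>0$. Use \eqref{eq:cover} and rotation invariance, and let $r\to\infty$, $\eta\to0$, and $q\to1$ in this order.
\end{IEEEproof}

For the next lemma, give each BS an independent mark, and generate its devices as a translation-covariant function of its cell and its mark. Write $\omega=\ln(1/u)$.

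\begin{Lemma}\label{lem:lower}
Let $\gamma<\gamma'<\infty$. There is a constant $C$ such that, for all small $u$, some event $\mathcal{B}_u$ has the following properties.
\begin{enumerate}
\item[(a)] $\PP(\mathcal{B}_u)\ge u^{\gamma'}$. If $\gamma=0$, then moreover $\ln\PP(\mathcal{B}_u)\ge-(\pi+o(1))(\omega/(\theta\sigma^2))^{2/a}$.
\item[(b)] On $\mathcal{B}_u$, there are a finite set $X\subset\Phi$ and numbers $0\le\nu\le\theta\sigma^2\br{r_1}^a$ and $1\le g_x\le\min_jg(s_{x,j}(r_1))$, $x\in X$, such that
\[
e^{-\nu}\prod_{x\in X}g_x^{-1}\le u,\qquad \nu+\sum_{x\in X}g_x\le\omega^C .
\]
In particular, $U^+(r_1)\le u$.
\item[(c)] $\mathcal{B}_u$ is determined by the marked BSs within distance $C\omega$ of $o$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $D_r=\BB((r+1)\ee,1)$, whose points have norm between $r$ and $r+2$. In each of three cases, we choose $r=r(u)\to\infty$ and an event $\mathcal{A}_r$ on which $D_r\subset C_o$. This event does not involve the devices of the typical cell. We set
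\[
\mathcal{B}_u=\mathcal{A}_r\cap\{r_*\le r^2\}\cap\{y_{o,1}\in D_r\}.
\]
Then $r_1\ge r$ on $\mathcal{B}_u$. Since $r_*\le r^2$ bounds the area of $C_o$ by $\pi r^4$,
\[
\PP(\mathcal{B}_u)\ge r^{-4}\big(\PP(\mathcal{A}_r)-\PP(r_*>r^2)\big).
\]
We will always have $\PP(\mathcal{A}_r)\ge e^{-\mathcal{O}(r^2\ln r)}$. So \eqref{eq:radius} gives $\PP(\mathcal{B}_u)\ge\frac12r^{-4}\PP(\mathcal{A}_r)$ for large $r$, and it suffices to estimate $\PP(\mathcal{A}_r)$.

Let $\mathcal{V}_r$ be the event that $\Phi$ has no point in $\BB((r+1)\ee,r+3)$. It has probability $e^{-\pi(r+3)^2}$ and implies $D_r\subset C_o$.

\textbf{Case 1: $\gamma=\gamma_{\rm N}$.} Here $\sigma^2>0$ and $a\ge2$. Take $\mathcal{A}_r=\mathcal{V}_r$, $X=\emptyset$, and $\nu=\theta\sigma^2r^a=\omega$. Then (a) and (b) hold.

\textbf{Case 2: $\gamma=\gamma_{\rm I}$ and $\epsilon=0$.} Let $A=\{\eta<|z|<1/\eta\}\setminus\BB(\ee,1+\eta)$, and define
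\begin{gather*}
Y=\sum_{x\in\Phi\cap rA}f(|x|/r),\qquad Y'=\sum_{x\in\Phi\cap rA}f((1+\eta)|x|/r),\qquad
\Lambda_\eta=\int_A\big(e^{\gamma_0f(|z|)}-1\big){\rm d}z,\\
m_\eta=\int_Af(|z|)e^{\gamma_0f(|z|)}{\rm d}z,\qquad m'_\eta=\int_Af((1+\eta)|z|)e^{\gamma_0f(|z|)}{\rm d}z .
\end{gather*}
Let $\PP'$ be the law under which the intensity on $rA$ is changed to $e^{\gamma_0f(|x|/r)}$. Its density with respect to $\PP$ is $\exp\{\gamma_0Y-r^2\Lambda_\eta\}$. Under $\PP'$, the sums $Y$ and $Y'$ have means $m_\eta r^2$ and $m'_\eta r^2$, and variances $\mathcal{O}(r^2)$. By Chebyshev's inequality, the event
\[
\mathcal{G}_r=\big\{Y\le(m_\eta+\eta)r^2,\ Y'\ge(m'_\eta-\eta)r^2,\ |\Phi\cap rA|\le r^3\big\}
\]
has $\PP'$-probability at least $1/2$ for large $r$. For large $r$, it also concerns a region disjoint from that of $\mathcal{V}_r$. Hence
\begin{equation}
\ln\PP(\mathcal{V}_r\cap\mathcal{G}_r)\ge-\big(\pi-\Lambda_\eta+\gamma_0(m_\eta+\eta)+o(1)\big)r^2 .
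\label{eq:tilt}
\end{equation}
Let $\mathcal{A}_r$ be the part of $\mathcal{V}_r\cap\mathcal{G}_r$ on which at most $\eta r^2/f(\eta)$ points of $rA$ are $\eta$-exposed. By \textbf{Lemma 1} and Markov's inequality, the removed part has probability $\mathcal{O}(e^{-tr^2})$ for every $t$. So \eqref{eq:tilt} also holds for $\mathcal{A}_r$.

Let $X$ consist of the points of $\Phi\cap rA$ that are not $\eta$-exposed. Their devices satisfy $\br{|y_{x,j}|}\le(1+\eta)|x|$ once $\eta r\ge d_0$. We may thus take $\nu=0$ and $g_x=e^{f((1+\eta)|x|/r)}\le e^{f(\eta)}$. Each exposed point contributes at most $f(\eta)$ to $Y'$, so
\[
\sum_{x\in X}\ln g_x\ge(m'_\eta-2\eta)r^2 .
\]
As $\eta\to0$, we have $\Lambda_\eta\to\Lambda(\gamma_0)=\pi$, while $m_\eta$ and $m'_\eta$ tend to $\Lambda'(\gamma_0)$. This derivative is positive and finite, since $\gamma_0$ is interior to the interval on which $\Lambda$ is finite. Fix $\eta$ so small that $m'_\eta>2\eta$ and
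\[
\frac{\pi-\Lambda_\eta+\gamma_0(m_\eta+\eta)}{m'_\eta-2\eta}<\gamma',
\]
and define $r$ by $(m'_\eta-2\eta)r^2=\omega$. Then (a) and (b) hold.

\textbf{Case 3: $\gamma=\gamma_{\rm I}$ and $\epsilon>0$.} Here $\rho=1$, $a>0$, and $\gamma=2/a$. Let $r$ be an integer, fix $t\ge1$, and put $h=r^{-t}$. Consider the grid points $-h(i,j)$, $1\le i,j\le r+2$. Require that the disk of radius $h/10$ around each of them contain exactly one point of $\Phi$, and that $\BB(o,2r+4)$ contain no other point of $\Phi$. This has probability
\[
(\pi h^2/100)^{(r+2)^2}e^{-\pi(2r+4)^2}.
\]
It implies $D_r\subset C_o$, because the cluster and $D_r$ lie in opposite quadrants, and every other point of $\Phi$ is at distance at least $r+2$ from $D_r$.

Let $X$ consist of the $r^2$ BSs at the interior grid points, and let $x\in X$ have grid point $z$. Any point of the circle $|y-z|=h$ is within $2\sin(\pi/8)h<0.77h$ of a neighboring grid point. It is therefore within $0.87h$ of another BS, and at least $0.9h$ from $x$. By convexity, $C_x\subset\BB(z,h)$. Also $\BB(x,0.4h)\subset C_x$. So, with conditional probability at least $(3/4)^{Nr^2}$, all devices of all $x\in X$ are at distance at least $h/5$ from their BS. Let $\mathcal{A}_r$ include this requirement. Then
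\[
\ln\PP(\mathcal{A}_r)\ge-(2t+o(1))r^2\ln r .
\]
For large $r$, these devices have norm at most $2rh$. Hence, for a constant $c>0$,
\[
s_{x,j}(r_1)\ge\theta r^a\br{h/5}^{\alpha\epsilon}\br{2rh}^{-\alpha}\ge c\,r^\beta ,
\]
where $\beta$ is as follows. If $d_0>0$, take $t=1$ and $\beta=a$. If $d_0=0$, take $\beta=at-\alpha\epsilon$ and $t$ large. In either case, we can ensure $\beta>0$ and $2t/\beta<\gamma'$. Set $\nu=0$ and $g_x=cr^\beta$, and let $r$ be the least integer with $r^2\ln(cr^\beta)\ge\omega$. Then $\omega=(\beta+o(1))r^2\ln r$, which gives (a) and (b).

In all three cases, $r^2=\mathcal{O}(\omega)$. For large $r$, the marked BSs in $\BB(o,3r^2)$ determine $\mathcal{A}_r$ and the event $\{r_*\le r^2\}$. On the latter event, they also determine $C_o$. This proves (c).
\end{IEEEproof}

We now prove the theorem. For $0<b<\gamma$, monotonicity gives
\[
\EE[W^{-b}]\le\sum_{r=1}^\infty e^{b\theta\sigma^2\br{r}^a}\,\EE\big[\one(r_*>r-1)e^{bH(r)}\big].
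\]
If $\epsilon=0$, then $\gamma>0$ forces $\sigma^2=0$, and $\Lambda(b)<\pi$. If $\epsilon>0$, then $b<\gamma_{\rm N}$ gives $\lim_rb\theta\sigma^2r^{a-2}<\pi$. In both cases, the series converges by \textbf{Lemma 2}. Hence $\EE[U^{-b}]<\infty$ and $\PP(U\le u)=\mathcal{O}(u^b)$.

Conversely, \textbf{Lemma 3} gives $\PP(U\le u)\ge u^{\gamma'}$ for every $\gamma'>\gamma$ and small $u$. This identifies the limit. For $b>\gamma$, it also gives $\EE[U^{-b}]\ge u^{-b}\PP(U\le u)\to\infty$.

Finally, let $\gamma=0$, so that $\sigma^2>0$ and $a>2$. The lower bound in \eqref{eq:slow} is \textbf{Lemma 3}(a). For the upper bound,
\[
\PP(W\le u)\le\PP\big(H(r_*)\ge\eta\omega\big)+\PP\big(\theta\sigma^2\br{r_*}^a\ge(1-\eta)\omega\big).
\]
The first term is exponentially small in $\omega$, by the case $\sigma^2=0$ just proved. It is negligible because $2/a<1$. Apply \eqref{eq:radius} to the second term and let $\eta\to0$.

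\section*{Appendix C: Proof of Theorem 2}
\textbf{Converse.} Let $\mathcal{L}(w,\xi)=\frac\mu2\|w-\xi\|^2$ with $\|\xi\|\le1$, which satisfies both assumptions. Fix a unit vector $v$. Consider the two problems in which every sample of device $1$ equals $v$ or $-v$, respectively, and all other samples equal $0$. Their errors are $\frac\mu2\|w\mp p_1v\|^2$, which sum to at least $\mu p_1^2$ for every $w$.

Run an algorithm on both problems with the same geometry, channels, and internal randomness. The BS sees the same history until device $1$ delivers a packet. Given the geometry, the probability that this happens within $K$ rounds is at most $KMU^+(r_1)$. Hence
\begin{equation}
\min\{\mathcal{E}(K),\mathcal{E}_0(K)\}\ge\frac{\mu p_1^2}{4}\,\PP\Big(U^+(r_1)\le\frac1{2KM}\Big).
\label{eq:conv}
\end{equation}

The statistical limit follows from Le Cam's two-point argument. Let all samples take values in $\{v,-v\}$, with mean $\Delta v$ in one problem and $-\Delta v$ in the other, where $\Delta=1/(4\sqrt{NKE})$. Give all $NKE$ samples to the BS. The relative entropy between their two laws is at most $3NKE\Delta^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. The two errors sum to at least $\mu\Delta^2$ at every $w$, so
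\[
\mathcal{E}(K)\ge\frac{\mu\Delta^2}{4}=\frac{\mu}{64NKE}.
\]
With \eqref{eq:conv} and \textbf{Theorem 1}, this proves all the lower bounds.

\textbf{Achievability.} Condition on the geometry. In each polling block, the packet is delivered with conditional probability at least $\rho W$. At the start of any round, the conditional mean number of blocks needed to finish the current update is therefore at most $N/(\rho W)$. Put $\tau=\lceil2N/(M\rho W)\rceil$. By Markov's inequality, an update finishes in the next $\tau$ rounds with conditional probability at least $1/2$. Thus $J$ stochastically dominates a binomial variable with parameters $n=\lfloor K/\tau\rfloor$ and $1/2$. Note that $n+1\ge K/\tau\ge cKW$ for a constant $c>0$.

The polling decisions do not depend on the samples, so $J$ is independent of them. The vector $\sum_kp_kv_k$ is an unbiased gradient of $F$ with second moment at most $G^2$. For $\mu$-strongly convex $F$, projected stochastic gradient descent with our steps and averaging has expected error at most $2G^2/(\mu(J+1))$ after $J\ge1$ steps \cite{lacoste}. For $J=0$, this bound follows from strong convexity. The binomial domination gives $\EE[1/(J+1)]\le2/(n+1)$. Averaging over the geometry,
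\begin{equation}
\mathcal{E}(K)\le C\,\EE\min\Big\{1,\frac1{KW}\Big\}\le CK^{-b}\,\EE[W^{-b}],\qquad0<b\le1 .
\label{eq:ach}
\end{equation}

In the exact setting, projected gradient descent satisfies $\|w_J-w^*\|^2\le e^{-J\mu/L}\|w_0-w^*\|^2$, where $w^*$ is the minimizer \cite[Theorem 3.10]{bubeck}. Since $F$ is $G$-Lipschitz, the error is at most $Ge^{-J\mu/(2L)}$. Its mean given the geometry is at most $G((1+e^{-\mu/(2L)})/2)^n$. So, for every $b>0$,
\begin{equation}
\mathcal{E}_0(K)\le C_b\,\EE\min\{1,(KW)^{-b}\}.
\label{eq:ach0}
\end{equation}
For $\gamma>0$, the upper bounds follow from \eqref{eq:ach}, \eqref{eq:ach0}, and \textbf{Theorem 1}. If $\gamma>1$, we may take $b=1$ in \eqref{eq:ach}. If $\gamma=0$, use
\[
\EE\min\{1,1/(KW)\}\le K^{-\eta}+\PP(W\le K^{\eta-1}),
\]
apply \eqref{eq:slow}, and let $\eta\to0$.

\section*{Appendix D: Proofs of Corollaries 2 and 3}
We again take $\lambda=1$.

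\textbf{Corollary 2.} The stronger receiver succeeds with probability at least $W$, so all upper bounds on tails and errors remain valid.

For the converse, we use the reliability formula for optimum linear combining \cite{gao}, in the following equivalent form. Suppose that finitely many interferers are active. Let $s_x$ and $\nu_1$ be $\theta$ times the ratios of their mean powers, and of the noise power, to the mean signal power. Then the success probability is $\PP(Z<n_{\rm a})$. Here $Z$ is the sum of a Poisson variable with mean $\nu_1$ and Bernoulli variables with means $s_x/(1+s_x)$, all independent. Averaging over activity changes these Bernoulli means to $1-1/g(s_x)$.

On $\mathcal{B}_u$, remove all interferers outside the set $X$ of \textbf{Lemma 3}, which can only help the receiver. If a fixed set $S\subset X$ is cancelled, then $Z$ stochastically dominates the sum $Z_S$ of a Poisson variable with mean $\nu$ and Bernoulli variables with means $1-1/g_x$, $x\in X\setminus S$. Put $V=\nu+\sum_{x\in X}g_x\le\omega^C$. Expanding the generating function of $Z_S$ gives
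\[
\PP(Z_S=i)\le\PP(Z_S=0)\frac{V^i}{i!}\le u\,\frac{V^i}{i!}\prod_{x\in S}g_x .
\]
Sum over $i<n_{\rm a}$ and over all $S$ with $|S|\le n_{\rm c}$. On $\mathcal{B}_u$, the success probability of device $1$ is then at most $u(1+V)^{n_{\rm a}+n_{\rm c}}=u^{1-o(1)}$, under every scheduling. The lower bounds in Appendices B and C are unaffected by this change.

\textbf{Corollary 3.} Under cyclic naming, Campbell's theorem bounds the mean number of devices that remain unheard after $T$ blocks by
\[
nN\,\EE\big[e^{-\rho W\lfloor T/N\rfloor}\big]=\mathcal{O}(nT^{-b}),\qquad0<b<\gamma .
\]
This tends to zero for $T=\lfloor n^\zeta\rfloor$ and $b>1/\zeta$.

For the converse, choose $\gamma'>\gamma$ and $\zeta'$ with $\zeta<\zeta'<1/\gamma'$, and put $u=n^{-\zeta'}$. Call a BS bad if $\mathcal{B}_u$ occurs in the network centered at it. By Campbell's theorem, a unit square $Q$ contains at least $u^{\gamma'}$ bad BSs on average. The total number of BSs in $Q$ has finite moments of every order. By H\"older's inequality, for each $k>1$,
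\[
\PP(Q\text{ contains a bad BS})\ge c_k\,n^{-\zeta'\gamma'k/(k-1)} .
\]
Fix $k$ with $\zeta'\gamma'k/(k-1)<1$. By \textbf{Lemma 3}(c), the given square contains $\Omega(n/\ln^2n)$ unit squares for which these events are independent. So it contains a bad BS with probability tending to one. Given the geometry, device $1$ of that BS delivers a packet within $n^\zeta$ blocks with probability at most $n^{\zeta-\zeta'}\to0$.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{salehi} M. Salehi and E. Hossain, ``Federated learning in unreliable and resource-constrained cellular wireless networks,'' arXiv:2012.05137, 2020.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020.
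\bibitem{yang} H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, ``Scheduling policies for federated learning in wireless networks,'' \emph{IEEE Trans. Commun.}, vol. 68, 2020.
\bibitem{xiang} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning,'' arXiv:2609.04763, 2026.
\bibitem{cwang} C. Wang, X. Zhang, Z. Wei, L. Zhao, Z. Yang, and Z. Feng, ``Joint optimization for federated learning and transmission over unreliable wireless networks with heterogeneous data,'' arXiv:2609.14246, 2026.
\bibitem{novlan} T. D. Novlan, H. S. Dhillon, and J. G. Andrews, ``Analytical modeling of uplink cellular networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 12, 2013.
\bibitem{elsawy14} H. ElSawy and E. Hossain, ``On stochastic geometry modeling of cellular uplink transmission with truncated channel inversion power control,'' \emph{IEEE Trans. Wireless Commun.}, vol. 13, 2014.
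\bibitem{haenggi17} M. Haenggi, ``User point processes in cellular networks,'' \emph{IEEE Wireless Commun. Lett.}, vol. 6, 2017.
\bibitem{wht} Y. Wang, M. Haenggi, and Z. Tan, ``The meta distribution of the SIR for cellular networks with power control,'' \emph{IEEE Trans. Commun.}, vol. 66, 2018.
\bibitem{elsawy17} H. ElSawy and M.-S. Alouini, ``On the meta distribution of coverage probability in uplink cellular networks,'' \emph{IEEE Commun. Lett.}, vol. 21, 2017.
\bibitem{bb} F. Baccelli and B. B{\l}aszczyszyn, ``A new phase transition for local delays in MANETs,'' in \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{haenggi13} M. Haenggi, ``The local delay in Poisson networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{iyer} S. K. Iyer and R. Vaze, ``Achieving nonzero information velocity in wireless networks,'' \emph{Ann. Appl. Probab.}, vol. 27, 2017.
\bibitem{haenggi16} M. Haenggi, ``The meta distribution of the SIR in Poisson bipolar and cellular networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 15, 2016.
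\bibitem{foss} S. G. Foss and S. A. Zuyev, ``On a Voronoi aggregative process related to a bivariate Poisson process,'' \emph{Adv. Appl. Probab.}, vol. 28, 1996.
\bibitem{hammersley} J. M. Hammersley, ``A few seedlings of research,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1972.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lacoste} S. Lacoste-Julien, M. Schmidt, and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
\bibitem{bubeck} S. Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
\bibitem{gao} H. Gao, P. J. Smith, and M. V. Clark, ``Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels,'' \emph{IEEE Trans. Commun.}, vol. 46, 1998.
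\end{thebibliography}
\end{document}
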